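\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\X}[1]{\mathcal{X}^{(#1)}}
\newcommand{\ov}[2]{\langle f_{#1},f_{#2}\rangle}

\begin{document}
\title{On Sequential One-to-One Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dalai and Leonardi exhibited a Markov source whose symbols can be encoded one at a time, by plain concatenation, with an expected length that stays half a bit below the joint entropy. One-to-one block codes typically save about $\frac12\log n$ bits on $n$ symbols, but they are redesigned for each $n$ and need the whole block in advance. We show that this larger saving is compatible with concatenation. We consider binary encoders with unrestricted memory that append a possibly empty string after each symbol and never add a termination. The decoder is given the resulting string and the number $n$. For every known irreducible finite Markov source, we obtain one such code whose expected length is, for all $n$ simultaneously, within a constant of that of the best one-to-one block code. If the varentropy rate is positive, this means that
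\begin{equation*}
E[l(X_1X_2\cdots X_n)]=H(X_1,X_2,\ldots,X_n)-\tfrac12\log n+O(1),
\end{equation*}
and the distribution function of the length is also optimal up to $O(1/\sqrt n)$. The code is produced by a randomized rounding procedure. If $n$ is not given to the decoder, the saving averaged over $n$ is necessarily bounded.
\end{abstract}

\section{Introduction}

Shannon \cite{shannon} identified the entropy rate as the asymptotic cost per symbol of describing a Markov source. For a finite block $X^n=X_1\cdots X_n$, the inequality of McMillan \cite{mcmillan} gives the familiar bound $E[l(X^n)]\geq H(X^n)$ on the expected code length, provided that arbitrary concatenations of codewords can be parsed. Two separate lines of work have studied what can be gained when this requirement is relaxed.

The first concerns \emph{one-to-one codes}, for which $n$ is fixed and distinct blocks need only receive distinct binary strings. Wyner \cite{wyner} observed that their expected length need not exceed the entropy, and Alon and Orlitsky \cite{alon} bounded the possible saving. Szpankowski \cite{szp} and Szpankowski and Verd\'u \cite{sv} then proved that, for a memoryless source that is not equiprobable, the optimal length $l^*$ satisfies
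\begin{equation}\label{eq:block}
E[l^*(X^n)]=H(X^n)-\tfrac12\log n+O(1).
\end{equation}
Kontoyiannis and Verd\'u \cite{kv} established the same logarithmic term for the quantiles of $l^*$, and also gave bounds for Markov sources; see \cite{iri} for the universal Markov case. The optimal code ranks all the blocks of length $n$ by probability. Thus nothing is written until the block is complete, and the arrival of one more symbol may change the entire codeword.

The second line starts with Dalai and Leonardi \cite{dl}. They found a Markov source with forbidden transitions and a code, obtained by concatenating one string per symbol, which is invertible on the sequences of that source and has expected length $H(X^n)-\frac12$ for every $n$. They concluded that optimal coding of finitely many symbols was not well understood. For the same source, Della Fiore \cite{df} gained a further amount of order at least $1/\sqrt n$ with a code based on ranking. Merhav \cite{merhav} obtained related Kraft inequalities for finite state encoders. Arithmetic coding, which also works symbol by symbol (see \cite{smfz}), can save a few bits if $n$ is known and the termination is omitted. To our knowledge, however, no code that works by concatenation has been shown to approach \eqref{eq:block}.

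Dalai and Leonardi set their example apart from one-to-one codes on two grounds: their codewords are built by concatenation, and the number of symbols is not known. It is natural to ask which of the two accounts for the gap between a constant and $\frac12\log n$. In this paper we prove that concatenation costs only a constant. For every irreducible finite Markov source with positive varentropy rate there is a single binary encoder, which never looks ahead, never revises a bit and never learns when it will be stopped, such that
\begin{equation}\label{eq:main}
E[l(X^n)]=H(X^n)-\tfrac12\log n+O(1),
\end{equation}
and such that $X^n$ can always be recovered from $n$ and the string written so far. The encoder knows the source and has unbounded memory. Forbidden transitions are not needed, and the result appears to be new even for a biased coin.

Section \ref{sec:example} illustrates the problem on the source of \cite{dl}. In Section \ref{sec:main} we give the definitions, state the results, and construct and analyze the code. Section \ref{sec:remarks} discusses consequences and limitations. Logarithms are to base 2.

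\section{An Introductory Example}\label{sec:example}

The source of \cite{dl} has alphabet $\{A,B,C,D\}$, and $X_1$ is uniform. The symbol $A$ is followed by $A$ or $C$, the symbol $B$ by $B$ or $D$, and $C$ and $D$ by any symbol. In each case the allowed successors are equally likely. We write $\imath(x)=-\log P(x)$ for the information of a sequence $x$, and we compare three codes.

\medskip\noindent\textbf{Prefix code}

At the start, and after $C$ or $D$, use $A\to00$, $B\to10$, $C\to01$, $D\to11$. After $A$ or $B$, write only the second of these two bits. The final bits $b_1,b_2,\ldots$ of the successive codewords are independent and fair, and the total length is
\begin{equation}\label{eq:binomial}
\imath(X^n)=n+1+b_1+\cdots+b_{n-1}.
\end{equation}
Its mean is $H(X^n)=(3n+1)/2$. The code of \cite{dl} has mean length $3n/2$.

\medskip\noindent\textbf{Trimmed code}

Use the same code, but always hold back the most recent 1 together with the zeros that follow it. Nothing is held back until a 1 appears. The output still grows only by the addition of bits. If two sequences of $n$ symbols give the same output $v$, then their untrimmed codewords are both prefixes of $v1000\cdots$, so the sequences coincide. Hence a decoder that knows $n$ loses nothing.

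One bit is saved if $b_n=1$. If $b_1\cdots b_n$ ends with a 1 followed by $j\geq1$ zeros, the saving is $j+1$ or $j+2$ with equal probabilities. The mean saving therefore tends to
\begin{equation*}
\frac12+\sum_{j\geq1}2^{-j-1}\Big(j+\frac32\Big)=\frac94 .
\end{equation*}

\noindent\textbf{Ranking code}

By \eqref{eq:binomial}, the number of sequences of length $n$ with information $t$ is $2^tP[\imath(X^n)=t]=O(2^t/\sqrt n)$. If the sequences are listed by decreasing probability and matched with the binary strings in order of length, each of them saves at least $\frac12\log n-O(1)$ bits. This procedure, however, must be started afresh for every $n$.

\medskip
The comparison shows where the difficulty lies. At time $n$ the prefix code occupies a fraction $O(1/\sqrt n)$ of the nodes at each depth of the binary tree. The ranking code fills the tree, so that many unrelated sequences have their codewords on the same path. An encoder that cannot erase must keep such sequences together, and yet prevent their continuations from ever reaching the same node at the same time. It can avoid a collision only by writing further bits, and these remain in all later codewords. We shall resolve collisions in such a way that their costs do not accumulate.

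\section{Sequential one-to-one codes for Markov sources}\label{sec:main}

Let $X$ be an irreducible Markov source with alphabet $\{1,\ldots,m\}$, transition matrix $\mathbf P$ and arbitrary initial distribution. A \emph{word} is a finite sequence $x$ with $P(x)>0$. Its length is $|x|$, and $\X{n}$ is the set of words of length $n$. If $y$ extends $x$, we put $P(y|x)=P(y)/P(x)$. We denote by $H$ the entropy rate and by
\begin{equation*}
\sigma^2=\lim_{n\to\infty}\frac1n\operatorname{Var}[\imath(X^n)]
\end{equation*}
the varentropy rate.

By irreducibility, the equation $\gamma(i)=\sum_jP_{ij}(-\log P_{ij}-H+\gamma(j))$ has a solution $\gamma$. For a nonempty word $x$ with last symbol $i$, define the \emph{centered information}
\begin{equation*}
U(x)=\imath(x)-|x|H+\gamma(i),
\end{equation*}
and put $z(x,y)=U(x)-U(y)$. Then $U(X^n)$ is a martingale. Its increment $\delta_{ij}$ depends only on the transition $i\to j$, and $\sigma^2$ is the stationary mean of $\delta_{ij}^2$. In particular, $E|\imath(X^n)-nH|$ is $O(\sqrt n)$, and it is bounded if $\sigma=0$.

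\subsection{Definitions and main results}

\begin{definition}\label{def:seq}
A \emph{sequential one-to-one code} for $X$ assigns to every word $x$ a possibly empty binary string $w(x)$, of length $l(x)$, in such a way that
\begin{enumerate}
\item $w(x)$ is a prefix of $w(y)$ whenever $x$ is a prefix of $y$;
\item distinct words of the same length receive distinct strings.
\end{enumerate}
\end{definition}

The first condition says that $w(X^n)$ is a concatenation of $n$ strings, of which the $i$-th depends only on $X^i$. The second says that $n$ and $w(X^n)$ determine $X^n$. The decoder does not see the boundaries between the $n$ strings.

If only the second condition is imposed, the best code gives the $j$-th most probable word of $\X{n}$ the length $l^*=\lfloor\log j\rfloor$. This code minimizes $P[l(X^n)\geq t]$ for every $t$, and it satisfies $l^*(x)\leq\imath(x)$ (see \cite{kv}).

We identify a binary string $v$ with a node of depth $|v|$ in the binary tree, and we write $[v]\subseteq[0,1)$ for the corresponding half-open dyadic interval. The following standard property of arithmetic coding serves as a baseline.

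\begin{lem}\label{lem:arith}
There is a sequential one-to-one code with $l(x)\leq\imath(x)$ for all $x$.
\end{lem}
\begin{IEEEproof}
Let $I(x)$ be the half-open interval of length $P(x)$ given by arithmetic coding, and let $w(x)$ be the longest $v$ with $I(x)\subseteq[v]$. The intervals are nested, which gives the first condition. Moreover $I(x)$ contains the midpoint of $[w(x)]$, and the intervals of words of equal length are disjoint, which gives the second.
\end{IEEEproof}

Our main result is the following.

\begin{thm}\label{thm:main}
For every irreducible finite Markov source there exist a sequential one-to-one code and a constant $C$ such that, for every $n\geq1$,
\begin{equation}\label{eq:mean}
E[l(X^n)]\leq E[l^*(X^n)]+C.
\end{equation}
If $\sigma>0$, this code satisfies \eqref{eq:main} and, for all integers $n\geq1$ and $t\geq0$,
\begin{equation}\label{eq:tail}
P[l(X^n)\geq t]\leq P[l^*(X^n)\geq t]+\frac{C}{\sqrt n}.
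\end{equation}
\end{thm}

It is a consequence of a bound on the exponential moment of $l-\imath$ at each value of the information. Put
\begin{equation*}
d(x)=P(x)\,2^{\,l(x)-\imath(x)}=P(x)^2\,2^{\,l(x)}.
\end{equation*}

\begin{thm}\label{thm:local}
For every irreducible finite Markov source with $\sigma>0$ there exist a sequential one-to-one code and a constant $C$ such that $l(x)\leq\imath(x)+1$ for all $x$ and, for every $n\geq1$ and every real $t$,
\begin{equation}\label{eq:local}
\sum_{x\in\X{n}:\ t\leq\imath(x)<t+1}d(x)\leq\frac Cn .
\end{equation}
\end{thm}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main} from Theorem \ref{thm:local}]
Comparison with a two-sided geometric law shows that an integer random variable $Y$ satisfies
\begin{equation}\label{eq:maxent}
H(Y)\leq\log(1+E|Y-y_0|)+O(1)
\end{equation}
for every real $y_0$, with an absolute constant.

We first bound $l^*=l^*(X^n)$ from below. Since there are $2^t$ strings of length $t$, we have $H(X^n)\leq E[l^*]+H(l^*)$. Let $\mu=E|\imath(X^n)-nH|$ and $\mu^*=E|l^*-nH|$. From $l^*\leq\imath$ we get
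\begin{equation*}
\mu^*\leq\mu+H(X^n)-E[l^*]\leq\mu+\log(1+\mu^*)+O(1).
\end{equation*}
Hence $\mu^*=O(1+\mu)$, and
\begin{equation}\label{eq:converse}
E[l^*]\geq H(X^n)-\log(1+\mu)-O(1).
\end{equation}
If $\sigma=0$, then $\mu$ is bounded and Lemma \ref{lem:arith} gives \eqref{eq:mean}.

Let $\sigma>0$, and take the code of Theorem \ref{thm:local}. Put $J=\lfloor\imath(X^n)\rfloor$. By Jensen's inequality and \eqref{eq:local},
\begin{equation*}
E[l(X^n)-\imath(X^n)\mid J=j]\leq\log\frac{C}{nP[J=j]}.
\end{equation*}
Averaging gives $E[l(X^n)]\leq H(X^n)+H(J)-\log n+\log C$, and $H(J)\leq\frac12\log n+O(1)$ by \eqref{eq:maxent}. Together with \eqref{eq:converse}, this proves \eqref{eq:main} and \eqref{eq:mean}.

Finally, let $t'=t+\frac12\log n$. Markov's inequality and \eqref{eq:local} give
\begin{equation}\label{eq:up}
P[l(X^n)\geq t,\ \imath(X^n)<t']\leq\sum_{x\in\X{n}:\ \imath(x)<t'}2^{\imath(x)-t}d(x)\leq\frac Cn\sum_{j\geq0}2^{t'-t-j}=\frac{2C}{\sqrt n}.
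\end{equation}
Fewer than $2^t$ words of $\X{n}$ have $l^*<t$, so
\begin{equation}\label{eq:down}
P[\imath(X^n)\geq t']\leq P[l^*\geq t]+2^{t-t'}=P[l^*\geq t]+\frac1{\sqrt n}.
\end{equation}
These two bounds imply \eqref{eq:tail}.
\end{IEEEproof}

The rest of this section proves Theorem \ref{thm:local}. From now on $\sigma>0$.

\subsection{Construction of the code}

Let $p$ be the smallest positive entry of $\mathbf P$, and let $\Gamma=\max\gamma-\min\gamma$. We fix an even integer $L$, with $\Lambda=\sqrt L$, so large that the following conditions hold.
\begin{itemize}
\item[(L1)] $P(x)\leq4^{-k}$ for all $x\in\X{kL}$. Moreover, $P(y|x)\leq2^{-2\Lambda-\Gamma}/(820mL)$ whenever $y$ extends a nonempty word $x$ by more than $L/2$ symbols.
\item[(L2)] For $L/2\leq r\leq L$, every nonempty word has two extensions by $r$ symbols whose values of $U$ differ by at least $4\Lambda$.
\item[(L3)] Let two nonempty words be extended independently according to the source, and let $Y_r$ be the change in their difference $z$ after $r$ symbols. Then $P[\min_{r\leq L}Y_r\geq-\Lambda,\ \Lambda\leq Y_L\leq2\Lambda]\geq2^{8-\Lambda}$.
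\item[(L4)] $L\,2^{1+\Gamma-\Lambda}\leq1/2$.
\end{itemize}
Such an $L$ exists. Since $\sigma>0$, the chain is not a deterministic cycle, so any $m$ consecutive transitions include one of probability less than 1. Conditional probabilities of words thus decay exponentially, which gives (L1). By the functional central limit theorem for Markov chains \cite[Ch.~17]{mt}, from any starting state, the change in $U$ over $\lfloor tL\rfloor$ symbols divided by $\sqrt L$ converges in law, as a process in $t\in[0,1]$, to $\sigma$ times a Brownian motion. This gives (L2), and shows that the probability in (L3) stays bounded away from zero as $L\to\infty$.

We put $K=L\max|\delta_{ij}|$, which bounds the change in $U$ over $L$ symbols. In the lemmas below, $c$ and $C$ are positive constants that depend only on the source and on $L$, and may change from line to line.

\medskip\noindent\textbf{Tokens and moves}

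A \emph{token} consists of a word $x$, a node $v$ and a \emph{bias} $\alpha_x\in[-1,1]$. We refer to it by its word. Its \emph{density} is the nonnegative function on $[0,1)$ given by
\begin{equation*}
f_x=P(x)\,2^{|v|}\,(\mathbf 1_{[v]}+\alpha_x\psi_v),\qquad\psi_v=\mathbf 1_{[v1]}-\mathbf 1_{[v0]}.
\end{equation*}
Thus $\int f_x=P(x)$. The \emph{mass} of the token in a set is the integral of $f_x$ over that set. A token of bias $1$ or $-1$ can \emph{descend} to $v1$ or $v0$ respectively, where it takes bias 0. This leaves its density unchanged. We use three further moves.

\emph{Expansion.} A token is replaced by tokens for all the one-symbol extensions of its word, at the same node and with the same bias.

\emph{Duel.} Two tokens $x,y$ at the same node $v$ change their biases to
\begin{equation*}
\alpha_x+\Delta/P(x),\qquad\alpha_y-\Delta/P(y).
\end{equation*}
The values of $\Delta$ that keep both biases in $[-1,1]$ form an interval containing 0. We choose $\Delta$ at random among its two endpoints, with mean zero. At least one bias is then $\pm1$. Exactly one such token descends, and the other token, the \emph{winner}, stays at $v$, even if its bias is also $\pm1$. The two densities change by $\pm2^{|v|}\Delta\psi_v$, so their sum is preserved. We call the squared $L^2$ norm of this change,
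\begin{equation*}
\rho=2^{|v|}\Delta^2,
\end{equation*}
the \emph{cost} of the duel. Note that $|\Delta|\leq2\min(P(x),P(y))$. A duel is a weighted form of the basic step of pivotal sampling \cite{dt} and dependent rounding \cite{srin}.

\emph{Forced descent.} A token replaces its bias by a random sign with the same mean, and descends.

A \emph{ladder} on a set of tokens at one node lists them by nondecreasing probability. The second duels the first, the third duels the winner, and so on, until one token is left. All ties, here and in duels, are broken by a fixed order on words.

\medskip\noindent\textbf{Stages}

Stage $k=0,1,2,\ldots$ defines $w$ on the words of lengths $kL+1,\ldots,(k+1)L$. At its start there is one token for each $x\in\X{kL}$, located at $w(x)$. These nodes are distinct and have depth at least $k-1$. Initially, the empty word is at the root with bias 0.

Each $x\in\X{kL}$ receives one of two colors by a fair coin, and its extensions inherit this color during the stage. Each node of depth $\max(k-1,0)$ selects Rule I or Rule II below by a fair coin, for use in its whole subtree. All tokens are then expanded, and the nodes are visited in order of increasing depth. Every random choice uses fresh independent randomness.

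To \emph{assign} a token $x$ at $v$ means to set $w(x)=v$ and then to expand it. If $|x|=(k+1)L$, the token is instead left untouched until the next stage. At a node of depth $k-1$, every token makes a forced descent. At any deeper node $v$ that holds tokens, the selected rule is applied.

\emph{Rule I.} Treat the lengths $kL+1,\ldots,(k+1)L$ in increasing order. Among the tokens of the current length at $v$, if there are any, run a ladder within each color. If both colors are present, let the two winners duel. Assign the remaining token.

\emph{Rule II.} Run a ladder on all the tokens at $v$, regardless of length and color, and assign the winner. Repeat with the tokens just created, until a word of length $(k+1)L$ has been assigned.

The procedure acts on the tree of all words and defines the map $w$ before any data are seen. The stages therefore introduce no encoding delay.

\begin{lem}\label{lem:valid}
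The sum of the densities of all tokens never exceeds 2. Every stage ends after a bounded number of moves, and $w$ is a sequential one-to-one code with $l(x)\leq\imath(x)+1$.
\end{lem}
\begin{IEEEproof}
The sum is initially 1, and only forced descents change it. In stage $k\geq1$, the tokens at a node of depth $k-1$ come from a single word $x\in\X{kL}$. By (L1), they change the sum by at most $2^kP(x)\leq2^{-k}$ at any point. This proves the first claim.

A token $x$ at $v$ has density at least $P(x)2^{|v|}$ on one half of $[v]$. Hence $|v|\leq\imath(x)+1$, which gives the length bound and termination. Tokens are created at the codeword of their parent word and only move down, so the first condition of Definition \ref{def:seq} holds. Both rules assign at most one word of each length at a node, so the second holds too.
\end{IEEEproof}

\subsection{Evolution of the overlaps}

Fix a multiple $n$ of $L$. Until the stage that ends at length $n$ is over, every $\xi\in\X{n}$ has exactly one prefix $x$ that carries a token, and we put $f_\xi=P(\xi|x)f_x$. Expansions and ordinary descents do not change $f_\xi$, and the other moves have mean zero. So $f_\xi$ is a martingale along the sequence of moves. Within a stage, this remains true conditionally on the colors and the rules selected.

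We call the $L^2$ inner product $\ov{\xi}{\eta}$ the \emph{overlap} of $\xi$ and $\eta$. For a function $G$ on $\X{n}\times\X{n}$, let
\begin{equation*}
\bar G(x,y)=\sum_{\xi,\eta}P(\xi|x)P(\eta|y)G(\xi,\eta),
\end{equation*}
where $\xi$ extends $x$ and $\eta$ extends $y$. Up to a term of conditional mean zero, a duel between $x$ and $y$ changes $\sum_{\xi,\eta}G(\xi,\eta)\ov{\xi}{\eta}$ by
\begin{equation}\label{eq:duel}
\rho\,\big[\bar G(x,x)+\bar G(y,y)-\bar G(x,y)-\bar G(y,x)\big],
\end{equation}
and a forced descent of $x$ from $v$ changes it by
\begin{equation}\label{eq:forced}
(1-\alpha_x^2)\,P(x)^2\,2^{|v|}\,\bar G(x,x).
\end{equation}

The overlaps form a measure on pairs of words, and $d(x)\leq\ov{x}{x}$. Under this measure the difference $z$ moves as a random walk, except that duels send some mass back to the diagonal. We must show that they do not trap it there. The study of such a difference of two copies is familiar from random walks in random environments (see, e.g., \cite{brs}).

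The next three lemmas concern a stage $k\geq1$, conditionally on its initial configuration. The first says that duels between distant words have a small cost.

\begin{lem}\label{lem:cost}
Each duel of the stage, with its participants suitably named $x$ and $y$, can be charged to a word $\xi\in\X{(k+1)L}$ with $|z(x,\xi)|\leq K$, so that for every $\xi$
\begin{equation*}
\sum_{\text{duels charged to }\xi}\rho\,4^{|z(x,y)|}\leq C\,d(\xi).
\end{equation*}
\end{lem}
\begin{IEEEproof}
In a ladder, let $x$ be the token that enters. In the last duel of Rule I, let $x$ be the more probable token. Then $P(y)\leq P(x)$, and a given token plays the role of $x$ at most twice at each node. Since $|z(x,y)|\leq\imath(y)-\imath(x)+LH+\Gamma$, we have
\begin{equation*}
\rho\leq4\cdot2^{|v|}P(y)^2\leq C\,2^{|v|}P(x)^2\,4^{-|z(x,y)|}.
\end{equation*}
All the nodes visited by $x$ are prefixes of $w(x)$, so the sum of $\rho\,4^{|z|}$ over these duels is at most $Cd(x)$. Charge them to any one extension $\xi\in\X{(k+1)L}$ of $x$. Then $d(x)\leq p^{-2L}d(\xi)$, and each $\xi$ is used by at most $L$ words $x$.
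\end{IEEEproof}

The purpose of Rule I is to let pairs that are already apart move further apart.

\begin{lem}\label{lem:survive}
Let $x,y\in\X{kL}$ and $z=z(x,y)$, with $|z|\geq2\Lambda$. Consider their extensions $\xi,\eta\in\X{(k+1)L}$ with $|z|+\Lambda\leq|z(\xi,\eta)|\leq2|z|$. The expected sum of the overlaps of these pairs at the end of the stage is at least $2^{5-\Lambda}\ov{x}{y}$.
\end{lem}
\begin{IEEEproof}
We may assume $z>0$ and $\ov{x}{y}>0$. Then $w(x)$ and $w(y)$ have the same prefix of length $k-1$. With probability $1/4$, that node selects Rule I and the colors of $x$ and $y$ differ. Condition on this event.

Fix extensions $\xi,\eta$ that belong to the event in (L3). Their overlap changes in mean only when their current prefixes duel each other. Under Rule I, such prefixes have the same length, and the winner is assigned at once. So this happens at most $L$ times.

In such a duel, call the tokens $a$ and $b$, with $P(b)\leq P(a)$. Since $|z(a,b)|\geq\Lambda$, we have $P(b)/P(a)\leq2^{\Gamma-\Lambda}$. Before the duel,
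\begin{equation*}
\ov{a}{b}=2^{|v|}P(a)P(b)(1+\alpha_a\alpha_b).
\end{equation*}
The new bias of $b$ lies in $[-1,1]$ and has mean $\alpha_b$. Its variance is therefore at most $1-\alpha_b^2\leq2(1+\alpha_a\alpha_b)$. Thus the expected decrease of the overlap is
\begin{equation*}
E[\rho]\leq2^{|v|}P(b)^2(1-\alpha_b^2)\leq\epsilon\,\ov{a}{b},\qquad\epsilon=2^{1+\Gamma-\Lambda}.
\end{equation*}
If $j$ counts these duels so far, it follows that $(1-\epsilon)^{-j}\ov{\xi}{\eta}$ is a submartingale. By (L4), $(1-\epsilon)^L\geq1/2$, so the expected final overlap is at least $\frac12P(\xi|x)P(\eta|y)\ov{x}{y}$. Summing over $\xi,\eta$ and removing the conditioning gives the factor $\frac14\cdot\frac12\cdot2^{8-\Lambda}$.
\end{IEEEproof}

The purpose of Rule II is to create distant pairs. This needs some care when sibling words are equiprobable, as in Section \ref{sec:example}, because a single duel can then destroy their overlap. For $s\geq1$, put
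\begin{equation*}
F_s(z)=\begin{cases}|z|^{-4}&\text{if }|z|\geq s,\\0&\text{otherwise.}\end{cases}
\end{equation*}

\begin{lem}\label{lem:seed}
For every $x\in\X{kL}$, at least one of the following statements holds.
\begin{itemize}
\item[(a)] At the start of the stage, $d(x)\leq C\sum_{y\in\X{kL}}F_{2\Lambda}(z(x,y))\ov{x}{y}$.
\item[(b)] With probability at least $1/10$, at the end of the stage there are $\zeta,\eta\in\X{(k+1)L}$ such that $w(\zeta)$ is a child of $w(x)$, $|z(\zeta,x)|\leq C$, and $d(x)\leq CF_{2\Lambda}(z(\zeta,\eta))\ov{\zeta}{\eta}$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Let $v$ be a child of $w(x)$ with $f_x\geq P(x)2^{l(x)}$ on $[v]$. Call $y\in\X{kL}$ \emph{heavy} if $z(x,y)\geq2\Lambda$, and put
\begin{equation*}
\kappa=\sum_{y\text{ heavy}}\frac1{P(y)}\int_{[v]}f_y .
\end{equation*}
By the choice of $v$,
\begin{equation*}
\kappa\,d(x)\leq\sum_{y\text{ heavy}}\frac{P(x)}{P(y)}\ov{x}{y}\leq2^\Gamma\sum_{y\text{ heavy}}2^{-z(x,y)}\ov{x}{y}.
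\end{equation*}
So (a) holds if $\kappa\geq p^L/20$. Suppose that $\kappa<p^L/20$. Since $|v|\geq k$, one of the two rules applies at $v$. Condition on its being Rule II, which has probability $1/2$. We consider three events at the moment when the visit of $v$ begins.

\emph{First event: no token at $v$ extends a heavy word.} The total mass in $[v]$ of the tokens extending $y$ is a nonnegative martingale. It is at least $p^LP(y)$ if one of them is at $v$. So the event fails with probability at most $\kappa/p^L<1/20$.

\emph{Second event: at most $40mL$ tokens have descended into $v$ during the stage.} At most $L$ expansions take place at each node, and they create at most $mL$ tokens. A token that descends into a node has half of its mass in each child. By the martingale property, it later descends to a given child with probability at most $1/2$. The expected number $\nu$ of arrivals thus satisfies $\nu(\text{child})\leq mL+\nu(\text{parent})/2$, and it vanishes at depth $k-1$. Hence $\nu\leq2mL$, and the event fails with probability at most $1/20$.

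\emph{Third event: the tokens extending $x$ have total mass at least $P(x)/4$ in $[v]$.} This mass is at most $P(x)$ and has mean at least $P(x)/2$. So the event has probability at least $1/3$.

All three events hold with probability greater than $1/5$. We show that they imply the conclusion of (b).

Call a token \emph{late} if its length exceeds $kL+L/2$, and \emph{early} otherwise. By (L1), a late token that does not extend a heavy word has probability at most $P(x)/(820mL)$. At most one token is left at $w(x)$, and it is late. Therefore the tokens at $v$ that extend $x$ have total probability at least $P(x)/5$. They all have bias 0, so the tokens at $v$ have total mass at least $P(x)/10$ in each half of $[v]$.

The visit of $v$ preserves these two masses. It produces at most $41mL$ tokens, none of which extends a heavy word. One of them, of length $(k+1)L$, remains at $v$, and we call it $\zeta$. All the others descend. The late ones, including $\zeta$, have total probability at most $P(x)/20$. Hence \emph{each} child of $v$ receives an early token of probability at least $P(x)/(820mL)$. Let $y$ be such a token, in a child on whose interval $f_\zeta\geq P(\zeta)2^{|v|}$.

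Next we bound $P(\zeta)$. The first ladder at $v$ contains a token $a$ that extends $x$ and has bias 0. If $a$ enters the ladder and loses that duel, then $|\Delta|=P(a)$, so its opponent has probability at least $P(a)/2$. All tokens listed after $a$ have probability at least $P(a)$. In every case, including that in which $a$ is listed first, the winner of the ladder has probability at least $P(a)/2$. Since $\zeta$ extends this winner, $P(\zeta)\geq p^{2L}P(x)/2$.

By (L2), $y$ has an extension $\eta\in\X{(k+1)L}$ with $|z(\zeta,\eta)|\geq2\Lambda$. Neither $\zeta$ nor $\eta$ extends a heavy word, so both have probability between $cP(x)$ and $CP(x)$. Hence $|z(\zeta,x)|$ and $|z(\zeta,\eta)|$ are at most $C$. The density $f_\zeta$ does not change during the rest of the stage, and $f_\eta$ remains supported in the chosen child. At the end of the stage, then,
\begin{equation*}
\ov{\zeta}{\eta}\geq P(\zeta)P(\eta)2^{|v|}\geq c\,d(x),
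\end{equation*}
which proves (b).
\end{IEEEproof}

\subsection{Proof of the local bound}

We need one estimate that concerns only the source. It is an application of the spectral method of Nagaev \cite{nagaev}. For a large parameter $R$, let
\begin{equation*}
h(u)=\left(\frac{\sin(u/(4R))}{u/(4R)}\right)^4,\qquad V(t,u)=\frac1{(R^2+|t|+u^2)^2}.
\end{equation*}
For a nonempty word $x$ with $|x|\leq n$, put
\begin{equation*}
h_n(x,u)=\sum_{\xi\in\X{n}\text{ extending }x}P(\xi|x)\,h(U(\xi)-u).
\end{equation*}
The constants $c,C$ below do not depend on $R$.

\begin{lem}\label{lem:smooth}
Let $R$ be sufficiently large. Let $x,y$ be nonempty words whose lengths are at most $n$ and differ by at most $L$, and let $r=n-|x|$. Then
\begin{align}
h_n(x,u)^2&\leq CR^2/(R^2+r),\label{eq:sup}\\
\big(h_n(x,u)-h_n(y,u)\big)^2&\leq CR^2(1+|z(x,y)|)^4\,V(r,U(x)-u).\label{eq:grad}
\end{align}
\end{lem}
\begin{IEEEproof}
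Let $\mathbf P_\theta$ have entries $P_{ij}e^{\mathrm i\theta\delta_{ij}}$. By the Perron--Frobenius theorem, the eigenvalues of $\mathbf P$ of modulus 1 are simple, and they are the $q$-th roots of unity, where $q$ is the period. The spectrum of $\mathbf P_\theta$ is invariant under multiplication by these roots. For complex $\theta$ in a small disc around 0, its dominant eigenvalues are therefore these roots times a single analytic function
\begin{equation*}
\lambda(\theta)=1-\sigma^2\theta^2/2+O(\theta^3),
\end{equation*}
and $\lambda(\theta)^{-r}\mathbf P_\theta^r$ is bounded uniformly in $r$ and $\theta$. Put $\phi_{r,i}(\theta)=\lambda(\theta)^{-r}(\mathbf P_\theta^r\mathbf 1)_i$. Then $\phi_{r,i}(0)=1$. By Cauchy's estimates, the first two derivatives of $\phi_{r,i}$ are uniformly bounded on a smaller disc.

We have $h(u)=R\int\chi(R\theta)e^{\mathrm i\theta u}d\theta$, where $\chi$ is the density of a sum of four independent variables uniform on $[-\frac14,\frac14]$. This density is twice continuously differentiable and vanishes outside $[-1,1]$. If $x$ ends in $i$, then
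\begin{equation*}
h_n(x,u)=R\int\Psi(\theta)\,\phi_{r,i}(\theta)\,e^{\mathrm i\theta(U(x)-u)}d\theta,\qquad\Psi(\theta)=\chi(R\theta)\lambda(\theta)^r .
\end{equation*}
Let $\tau=R^2+r$. For real $|\theta|\leq1/R$ we have $|\lambda|\leq e^{-c\theta^2}$ and $|\lambda'|\leq C|\theta|$. It follows that
\begin{equation*}
|\Psi^{(j)}(\theta)|\leq C\tau^{j/2}e^{-c\tau\theta^2},\qquad j=0,1,2.
\end{equation*}
The case $j=0$ gives \eqref{eq:sup}.

Let $y$ end in $i'$, and put $r'=n-|y|$ and $z=z(x,y)$. The difference $h_n(x,u)-h_n(y,u)$ is the same integral with $\phi_{r,i}$ replaced by
\begin{equation*}
B(\theta)=\phi_{r,i}(\theta)-e^{-\mathrm i\theta z}\lambda(\theta)^{r'-r}\phi_{r',i'}(\theta).
\end{equation*}
Here $B(0)=0$ and $|B'|,|B''|\leq C(1+|z|)^2$. Hence
\begin{equation*}
\tau\int|\Psi B|+\int|(\Psi B)''|\leq C(1+|z|)^2 .
\end{equation*}
Combining the direct bound on the integral with the bound given by two integrations by parts, we find that the difference is at most $CR(1+|z|)^2/(\tau+(U(x)-u)^2)$ in absolute value. This is \eqref{eq:grad}.
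\end{IEEEproof}

We shall also use the following properties of $V$, where primes denote derivatives in $u$:
\begin{gather}
V(t,u+z)\leq(1+|z|/R)^4\,V(t,u),\label{eq:V1}\\
R\,|V'(t,u)|+R^2|V''(t,u)|+R^2|V(t\pm1,u)-V(t,u)|\leq CV(t,u),\label{eq:V2}\\
\sum_{t\in\mathbb Z}\int V(t,u)\,V(t_1-t,u_1-u)\,du\leq\frac CR\,V(t_1,u_1).\label{eq:V3}
\end{gather}
The first two are direct computations. For the third, note that one of the two factors is always at most $16V(t_1,u_1)$, and that $\sum_t\int V(t,u)\,du\leq C/R$.

\begin{lem}\label{lem:key}
Let $N\geq2$ and $k_0=\lfloor N/2\rfloor$, and let $u_0$ be real. Conditionally on any configuration that can occur at the start of stage $k_0$,
\begin{equation}\label{eq:key}
E\Bigg[\sum_{x\in\X{NL}:\ |U(x)-u_0|\leq1}d(x)\Bigg]\leq\frac CN .
\end{equation}
\end{lem}
\begin{IEEEproof}
All expectations are conditional on the given configuration. We use parameters $s\geq2\Lambda$ and $R$, to be chosen at the end. Until then, constants depend on them only when a subscript says so.

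Put $W_k(u)=V(N-k,u-u_0)$. By \eqref{eq:V1} and \eqref{eq:V2}, for large $R$ this weight changes by a factor of at most 2 when $k$ changes by one and $u$ changes by at most the larger of $K$ and the constant in Lemma \ref{lem:seed}(b). For a bounded function $F\geq0$, define
\begin{align*}
S&=\sum_{k\geq k_0}E\sum_{x\in\X{kL}}W_k(U(x))\,d(x),\\
\mathcal M(F)&=\sum_{k\geq k_0}E\sum_{x,y\in\X{kL}}W_k(U(x))\,F(z(x,y))\,\ov{x}{y},
\end{align*}
where the densities are taken at the start of stage $k$. By Lemma \ref{lem:valid}, for each $k$ we have $\sum_xd(x)\leq2$ and $\sum_{x,y}\ov{x}{y}\leq4$. Since $\sum_k\sup_uW_k(u)<\infty$, both quantities are finite. Let
\begin{equation*}
T(z)=(1+|z|/R)^{-4}.
\end{equation*}
We prove three inequalities that relate $S$, $\mathcal M(F_{s+2K})$ and $\mathcal M(T)$.

\smallskip
\emph{Step 1: from the diagonal to distant pairs.} Multiply the conclusions of Lemma \ref{lem:seed} by $W_k(U(x))$ and sum over $x$ and $k$. In case (b), distinct words $x$ give distinct words $\zeta$, because $w(\zeta)$ is a child of $w(x)$. We obtain $S\leq C\mathcal M(F_{2\Lambda})$.

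For $s'\geq2\Lambda$, the pairs in Lemma \ref{lem:survive} satisfy $F_{s'+\Lambda}(z(\xi,\eta))\geq F_{s'}(z(x,y))/16$ and $W_{k+1}(U(\xi))\geq W_k(U(x))/2$. Hence $\mathcal M(F_{s'})\leq2^\Lambda\mathcal M(F_{s'+\Lambda})$. Iterating, and using the fact that $F_{s'}$ decreases with $s'$, we get
\begin{equation}\label{eq:step1}
S\leq C\,2^s\,\mathcal M(F_{s+2K}).
\end{equation}

\smallskip
\emph{Step 2: distant pairs spread over the scale $R$.} Let $g_0$ satisfy $g_0(0)=g_0'(0)=0$ and $g_0''=F_s$ almost everywhere, with $g_0'$ Lipschitz. Then $|g_0'|\leq1$. Fix a smooth function $\omega$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. The function $g(z)=g_0(z)\omega(z/R)$ vanishes on $[-s,s]$ and satisfies
\begin{equation}\label{eq:g}
0\leq g(z)\leq|z|,\qquad g\leq CRT,\qquad|g'|\leq CT,\qquad g''\geq F_s-CT/R.
\end{equation}
For $x,y\in\X{kL}$ put $G_k(x,y)=W_k(U(x))\,g(z(x,y))$, and let
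\begin{equation*}
\Phi_k=E\sum_{x,y\in\X{kL}}G_k(x,y)\ov{x}{y}.
\end{equation*}

Let $\delta_1,\delta_2$ be the increments of $U$ along independent extensions of $x$ and $y$ by $L$ symbols. They have mean zero and are bounded by $K$, and $E(\delta_1-\delta_2)^2\geq c$ by (L2). As a function of $(U(x),U(y))$, the second derivative of $G_k$ in the direction $(\delta_1,\delta_2)$ is
\begin{equation*}
W_k\,g''\,(\delta_1-\delta_2)^2+2W_k'\,g'\,\delta_1(\delta_1-\delta_2)+W_k''\,g\,\delta_1^2 .
\end{equation*}
For $|t|\leq2K$ we have $F_s(z+t)\geq F_{s+2K}(z)/16$ and $T(z+t)\leq CT(z)$. Taylor's formula with integral remainder, together with \eqref{eq:V2} and \eqref{eq:g}, thus gives, for $z=z(x,y)$,
\begin{equation}\label{eq:drift}
\bar G_{k+1}(x,y)-G_k(x,y)\geq W_k(U(x))\Big[cF_{s+2K}(z)-\frac CR\,T(z)\Big].
\end{equation}

It remains to account for the moves of stage $k$. Since $G_{k+1}\geq0$, the only negative terms in \eqref{eq:duel} and \eqref{eq:forced} are the last two in \eqref{eq:duel}. Consider a duel between $x$ and $y$ that is charged to $\xi$ in Lemma \ref{lem:cost}, and let $z=z(x,y)$. These two terms vanish unless $|z|\geq s-2K$. In that case, by \eqref{eq:V1} and \eqref{eq:g},
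\begin{equation*}
\bar G_{k+1}(x,y)+\bar G_{k+1}(y,x)\leq C(1+|z|)^5\,W_{k+1}(U(\xi))\leq C\,3^{-s}4^{|z|}\,W_{k+1}(U(\xi)).
\end{equation*}
By Lemma \ref{lem:cost}, the expected loss over all stages $k\geq k_0$ is at most $C3^{-s}S$. Now $\Phi_{k_0}\geq0$ and $\Phi_k\to0$ as $k\to\infty$, so $\sum_{k\geq k_0}(\Phi_{k+1}-\Phi_k)\leq0$. With \eqref{eq:drift}, this yields
\begin{equation}\label{eq:step2}
\mathcal M(F_{s+2K})\leq\frac CR\,\mathcal M(T)+C\,3^{-s}S .
\end{equation}

\smallskip
\emph{Step 3: the total overlap at the scale $R$.} Consider the random function
\begin{equation*}
Z_k(u)=\sum_{\xi\in\X{kL}}h(U(\xi)-u)\,f_\xi\ \in L^2[0,1).
\end{equation*}
On the interval $|u-U(x)|\leq R$ we have $W_k(u)h(U(x)-u)\geq cW_k(U(x))$. The integral of $h(U(y)-u)$ over this interval is at least $cR\,T(z(x,y))$. Since $h$ and all the overlaps are nonnegative,
\begin{equation}\label{eq:energy}
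\mathcal M(T)\leq\frac CR\sum_{k\geq k_0}\int W_k(u)\,E\|Z_k(u)\|^2du .
\end{equation}

We follow the martingale $Z_k(u)$ through the stages $j=k_0,\ldots,k-1$. By Lemma \ref{lem:valid} and \eqref{eq:sup}, its initial squared norm is at most $CR^2/(1+k-k_0)$. By \eqref{eq:forced} and (L1), the forced descents of stage $j$ add at most $2^{-j}$ to its expected squared norm. By \eqref{eq:duel}, a duel adds $\rho\,(h_{kL}(x,u)-h_{kL}(y,u))^2$, and in stage $j$ we have $kL-|x|\geq k-j-1$. Using \eqref{eq:grad}, \eqref{eq:V1} and Lemma \ref{lem:cost}, we obtain
\begin{equation*}
E\|Z_k(u)\|^2\leq\frac{CR^2}{1+k-k_0}+2^{1-k_0}+CR^2\sum_{j=k_0+1}^{k}E\sum_{\xi\in\X{jL}}d(\xi)\,V(k-j,U(\xi)-u).
\end{equation*}
Insert this in \eqref{eq:energy}. By \eqref{eq:V3}, the last term contributes at most $CR^{-1}R^2R^{-1}S=CS$. The first two terms contribute at most
\begin{equation*}
C_R\sum_{k\geq k_0}\frac1{(1+|N-k|)^{3/2}}\Big(\frac1{1+k-k_0}+2^{-k_0}\Big)\leq\frac{C_R}N .
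\end{equation*}
Indeed, the terms with $k-k_0\geq N/4$ sum to $O(1/N)$, and the others sum to $O(N^{-3/2}\log N)$. Hence
\begin{equation}\label{eq:step3}
\mathcal M(T)\leq CS+C_R/N.
\end{equation}

\smallskip
\emph{Conclusion.} Inequalities \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} give
\begin{equation*}
S\leq C\Big[\Big(\frac23\Big)^s+\frac{2^s}R\Big]S+\frac{C_{s,R}}N .
\end{equation*}
Choose first $s$ and then $R$ so that the coefficient of $S$ on the right is at most $1/2$. These choices depend only on the source and on $L$. Since $S$ is finite, $S\leq C/N$. Finally, $W_N(u)\geq(R^2+1)^{-2}$ for $|u-u_0|\leq1$, so the term $k=N$ of $S$ gives \eqref{eq:key}.
\end{IEEEproof}

It remains to find one outcome of the construction that is good for all $n$. This is the purpose of the forced descents.

\begin{IEEEproof}[Proof of Theorem \ref{thm:local}]
Let $Y$ be the sum inside the expectation in \eqref{eq:key}. At the start of stage $k_0$ all tokens have depth at least $k_0-1$. Conditionally on that configuration, the $2^{k_0-1}$ subtrees rooted at this depth evolve independently. By Lemma \ref{lem:valid}, the tokens in one subtree have total probability at most $2\cdot2^{1-k_0}$, and $d(x)\leq2P(x)$. So each subtree contributes at most $4\cdot2^{1-k_0}$ to $Y$, and the conditional variance of $Y$ is at most $32\cdot2^{-k_0}$. Lemma \ref{lem:key} and Chebyshev's inequality give
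\begin{equation*}
P\big[Y>(C+1)/N\big]\leq32N^2\,2^{-\lfloor N/2\rfloor}.
\end{equation*}
For each $N$, only $O(N)$ integers $u_0$ give a nonempty sum. By the Borel--Cantelli lemma, almost every outcome satisfies $Y\leq(C+1)/N$ for all large $N$ and all integers $u_0$. Fix such an outcome. Since $Y\leq2$ always, the bound holds for all $N\geq1$ with a larger constant.

For arbitrary $n$, let $N=\lceil n/L\rceil$ and choose an extension $\xi\in\X{NL}$ of each $x\in\X{n}$. These extensions are distinct, and $d(x)\leq p^{-2L}d(\xi)$. As $\imath(x)$ ranges over $[t,t+1)$, the values $U(\xi)$ stay in an interval of length $1+\Gamma+2K$. This proves \eqref{eq:local}. The other assertions are contained in Lemma \ref{lem:valid}.
\end{IEEEproof}

\section{Some Concluding Remarks}\label{sec:remarks}

\begin{rem}[The decoder must know $n$]
Suppose that a code, sequential or not, gives distinct strings to all nonempty words, as required in \cite{dl}. Draw the number of symbols uniformly from $\{1,\ldots,N\}$, and let $\bar H$ and $\bar l$ be the averages of $H(X^n)$ and $E[l(X^n)]$ over this range. The resulting word has entropy $\log N+\bar H$. The bound of Alon and Orlitsky \cite{alon}, in the form $H(Y)\leq E[l(Y)]+\log(e(1+E[l(Y)]))$ for an injective code, gives
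\begin{equation*}
\log N+\bar H\leq\bar l+\log\big(e(1+\bar l)\big).
\end{equation*}
Either $\bar l>\bar H$ or $\bar l\leq N\log m$, and in both cases $\bar H-\bar l\leq\log(e(1+\log m))$. Thus \eqref{eq:main} is impossible for such codes. Of the two features that separate the example of \cite{dl} from one-to-one codes, the unknown number of symbols accounts for the whole logarithmic gap.
\end{rem}

\begin{rem}[Finite blocklength limits]
Suppose that $\sigma>0$ and that the source is also aperiodic. The Berry--Esseen theorem for finite Markov chains \cite{nagaev2} states that $P[\imath(X^n)\geq nH+y\sigma\sqrt n]=Q(y)+O(1/\sqrt n)$ uniformly in $y$, where $Q$ is the Gaussian tail function. By \eqref{eq:up}, \eqref{eq:down} and the optimality of $l^*$, for each fixed $\varepsilon\in(0,1)$ the least $t$ with $P[l(X^n)\geq t]\leq\varepsilon$ is
\begin{equation*}
nH+\sigma\sqrt n\,Q^{-1}(\varepsilon)-\tfrac12\log n+O(1).
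\end{equation*}
The same bounds give the same expansion for $l^*$, as in \cite{kv} for memoryless sources. One sequential code therefore attains the optimal third-order term without knowing $n$ or $\varepsilon$.
\end{rem}

\begin{rem}[Other source models]
A memoryless source is a Markov source with equal rows, and it has $\sigma>0$ exactly when it is not equiprobable on its support. The theorems also cover irreducible finite state sources whose symbols label the transitions, provided that the initial state is known and that a state and a symbol determine the next state. The words of such a source correspond bijectively to those of the Markov chain of its transitions.
\end{rem}

\begin{rem}[Computation]
What happens at a node depends only on the random choices made at that node and at its ancestors. If encoder and decoder share these choices, they need only simulate the $O(n)$ nodes on the path of the codeword, over $O(n)$ stages, with $O(n)$ tokens at each visit. This takes polynomially many arithmetic operations on real numbers. We have not given an explicit deterministic substitute for the random choices.
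\end{rem}

\begin{rem}[What is not settled]
The constant $C$ in Theorem \ref{thm:main} depends on the source, and the proof gives a very large value. We do not determine the best constant, and we claim no practical advantage at moderate $n$. The construction also relies on a binary code alphabet: a node then imposes one balance equation, which the one token allowed to stay there can absorb. Larger code alphabets and unknown sources are not treated here.
\end{rem}

\begin{thebibliography}{99}

\bibitem{shannon}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423, 623--656, 1948.

\bibitem{mcmillan}
B.~McMillan, ``Two inequalities implied by unique decipherability,'' \emph{IRE Trans. Inform. Theory}, vol.~2, pp.~115--116, 1956.

\bibitem{wyner}
A.~D. Wyner, ``An upper bound on the entropy series,'' \emph{Information and Control}, vol.~20, pp.~176--181, 1972.

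\bibitem{alon}
N.~Alon and A.~Orlitsky, ``A lower bound on the expected length of one-to-one codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~40, no.~5, pp.~1670--1672, 1994.

\bibitem{szp}
W.~Szpankowski, ``A one-to-one code and its anti-redundancy,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, no.~10, pp.~4762--4766, 2008.

\bibitem{sv}
W.~Szpankowski and S.~Verd\'u, ``Minimum expected length of fixed-to-variable lossless compression without prefix constraints,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, no.~7, pp.~4017--4025, 2011.

\bibitem{kv}
I.~Kontoyiannis and S.~Verd\'u, ``Lossless data compression at finite blocklengths,'' arXiv:1212.2668, 2012.

\bibitem{iri}
N.~Iri and O.~Kosut, ``Fine asymptotics for universal one-to-one compression of parametric sources,'' arXiv:1612.06448, 2016.

\bibitem{dl}
M.~Dalai and R.~Leonardi, ``On unique decodability,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, no.~11, pp.~5068--5072, 2008.

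\bibitem{df}
S.~Della Fiore, ``Pareto-type finite-block optimality for source codes: a constrained Markov example,'' arXiv:2605.03552, 2026.

\bibitem{merhav}
N.~Merhav, ``Generalized forms of the Kraft inequality for finite-state encoders,'' arXiv:2601.16594, 2026.

\bibitem{smfz}
O.~Shayevitz, E.~Meron, M.~Feder, and R.~Zamir, ``Delay and redundancy in lossless source coding,'' arXiv:1012.4225, 2010.

\bibitem{mt}
S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer, London, 1993.

\bibitem{dt}
J.-C. Deville and Y.~Till\'e, ``Unequal probability sampling without replacement through a splitting method,'' \emph{Biometrika}, vol.~85, no.~1, pp.~89--101, 1998.

\bibitem{srin}
A.~Srinivasan, ``Distributions on level-sets with applications to approximation algorithms,'' in \emph{Proc. 42nd IEEE Symp. on Foundations of Computer Science}, 2001, pp.~588--597.

\bibitem{brs}
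M.~Bal\'azs, F.~Rassoul-Agha, and T.~Sepp\"al\"ainen, ``The random average process and random walk in a space-time random environment in one dimension,'' \emph{Comm. Math. Phys.}, vol.~266, pp.~499--545, 2006.

\bibitem{nagaev}
S.~V. Nagaev, ``Some limit theorems for stationary Markov chains,'' \emph{Theory Probab. Appl.}, vol.~2, pp.~378--406, 1957.

\bibitem{nagaev2}
S.~V. Nagaev, ``More exact statement of limit theorems for homogeneous Markov chains,'' \emph{Theory Probab. Appl.}, vol.~6, pp.~62--81, 1961.

\end{thebibliography}
\end{document}
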